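\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Le}{\widehat{\mathcal{L}}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Zt}{\widetilde{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\title{\bf Uniform Generalization Bounds for Linear Regression\\ on Stationary Gaussian Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the generalization loss of linear regression with $d$ features, trained on one trajectory of length $n$, uniformly over all centered stationary Gaussian processes. Neither mixing, nor a bound on the conditioning, nor a correct model is assumed. No learner that returns only a weight vector admits such a guarantee. We show that it suffices to pass the prediction errors through a linear filter computed from the data. First, once $n$ exceeds $d^2$ by a polylogarithmic factor, a single filter makes the empirical loss a valid bound on the generalization loss, for all weights and all posteriors. Second, a convex program followed by this filter has relative excess loss $d^2/n$, up to logarithms. We prove that no learner of linear time-invariant predictors has a better rate, even for well-specified ARX models.
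\end{abstract}

\section{Introduction}

A model of a dynamical system is usually fitted on one record and then used on others. One would like to certify, from the training record alone, that its error on the other records is small. The difficulty is that the strength of the temporal dependence is as unknown as the model.

Shalaeva et al.~\cite{shalaeva}, building on Germain et al.~\cite{germain}, studied this question for linear regression with dependent Gaussian data, with ARX models in mind. Their PAC-Bayesian bound involves the unknown distribution, and under dependence it keeps a term that does not vanish with $n$. Later bounds do converge \cite{eringis,petreczky,ziemann}. However, their constants, or the sample sizes they require, depend on the stability or the mixing of the data generator. They provide no sample size that suffices for all stable ARX models of a given order.

We show that such a sample size exists, even for the class of all stationary Gaussian processes, and we determine it up to logarithms. One concession is unavoidable: besides the weight vector, the learner must return a filter, which corrects each prediction by a linear combination of past errors. An ARX predictor remains an ARX predictor, of higher order. We prove three results.
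\begin{itemize}
\item There is an explicit filter for which the generalization loss is at most $1+\varepsilon$ times the empirical loss, for all weights at once, as soon as $n\gtrsim d^2/\varepsilon^4$ up to logarithms (Theorem~\ref{thm:uniform}).
\item There is an explicit learner whose generalization loss is at most $1+\varepsilon$ times that of the best weight vector, as soon as $n\gtrsim d^2/\varepsilon$ up to logarithms (Theorem~\ref{thm:oracle}).
\item Every learner of linear time-invariant predictors needs $n\gtrsim d^2/\varepsilon$ for the latter guarantee. Without a filter, no sample size suffices (Theorem~\ref{thm:lower}).
\end{itemize}
Thus arbitrary stationary dependence costs one extra factor $d$ compared with independent data. The reason is geometric. A sample can understate the error of a weight vector by an arbitrarily large factor, but only through a few frequencies, and these can be read from the column space of the data matrix.

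\section{PAC Learning from One Trajectory}

The learner observes $(X_t,Y_t)$ for $t=1,\dots,n$. Throughout, $D=d+1$.

\begin{assumption}\label{ass}
$(X_t,Y_t)_{t\in\mathbb Z}$ is a centered stationary Gaussian process in $\R^d\times\R$. The $n\times D$ matrix $Z=[X\ \ Y]$ with rows $(X_t^T,Y_t)$ has rank $D$ almost surely.
\end{assumption}

The process need not be ergodic. The rank condition is purely qualitative: adding arbitrarily weak independent white noise to the data enforces it.

\paragraph{Losses.}
For $w\in\R^d$ let $v_w=(-w,1)$. The generalization loss and the empirical loss are
\[
\Lg(w)=\E(Y_t-w\cdot X_t)^2,\qquad \Le(w)=\tfrac1n\|Zv_w\|^2 .
\]
A \emph{filter} is a real polynomial $h(z)=1+\sum_{i\ge1}h_iz^i$. The pair $(w,h)$ defines the predictor
\begin{equation}\label{eq:pred}
\widehat Y_t=w\cdot X_t-\sum_{i\ge1}h_i\,(Y_{t-i}-w\cdot X_{t-i}),
\end{equation}
with generalization loss $\Lg(w,h)=\E(Y_t-\widehat Y_t)^2$. In particular $\Lg(w,1)=\Lg(w)$. When $(w,h)$ depends on the data, this expectation is over an independent copy of the process.

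\begin{notation}
We fix $\delta\in(0,\frac12]$ and put $\ell=\ln(n/\delta)$. An event is \emph{likely} if its probability is at least $1-\delta/20$. The letters $C,c$ denote positive absolute constants that may change from line to line. For a symmetric matrix $A$ we write $A(v,v')=v^TAv'$ and $A(v)=A(v,v)$. Finally, $V=Z^TZ$ and $P=ZV^{-1}Z^T$.
\end{notation}

\paragraph{Frequencies.}
Let $a(\omega)=n^{-1/2}(e^{it\omega})_{t=1}^n$. By stationarity there is a measure $\mu$ on $[0,\pi]$, with values in the real positive semidefinite $D\times D$ matrices, such that for all real symmetric $K$ and $\Gamma$,
\begin{equation}\label{eq:spec}
\E[Z^TKZ]=n\int a^*Ka\,d\mu,\qquad \E[Z\Gamma Z^T]=n\int\re(aa^*)\,d\tr(\Gamma\mu).
\end{equation}
With $\mu_v=v^T\mu v$, we have $\Lg(w,h)=\int|h(e^{i\omega})|^2d\mu_{v_w}$.

Cut $[0,\pi]$ into consecutive \emph{bins} $I_1,\dots,I_n$ of length $\pi/n$, with centers $\omega_j$, and let $a_j=a(\omega_j)$. The process is a sum of independent stationary Gaussian \emph{components}, one per bin, whose measures are the restrictions of $\mu$. The explicit form of the Dirichlet kernel gives
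\[
\sum_j\re(a_ja_j^*)=I,\qquad |a_j^*a(\omega)|\ge0.9\quad\text{for }\omega\in I_j .
\]
Put $F_j(\omega)=a(\omega)^*\re(a_ja_j^*)a(\omega)$. These functions are nonnegative, sum to $1$, and have mean $1/n$. Moreover $F_j\ge0.4$ on $I_j$, and $F_j\le16/(1+|i-j|)^2$ on $I_i$. The large sieve inequality (Appendix~\ref{app:facts}) gives
\begin{equation}\label{eq:sieve}
\sum_j\sup_{I_j}a^*Ka\le6\tr K\qquad\text{for all }K\succeq0 .
\end{equation}

\section{Bounds for Linear Regression}

\subsection{Previous theorem}

\begin{thm}[Shalaeva et al.~\cite{shalaeva}]\label{thm:prev}
Let $Y_t-w^*\cdot X_t$ be i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the regressors. Suppose that the covariance matrix of $(X_1,\dots,X_n)$ has smallest eigenvalue $\rho_n>0$, and let $\rho_{n,w}=\rho_n\|w-w^*\|^2+\sigma^2$. Fix a prior $\pi$ and $\lambda>0$. With probability at least $1-\delta$, every posterior $\hat\rho$ satisfies
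\[
\E_{\hat\rho}\Lg(w)\le\E_{\hat\rho}\Le(w)+\frac1\lambda\left[\mathrm{KL}(\hat\rho\|\pi)+\ln\frac1\delta+\ln\E_{\pi}\frac{e^{\lambda\Lg(w)}}{(1+2\lambda\rho_{n,w}/n)^{n/2}}\right].
\]
\end{thm}

The last term cannot be computed from the data, and for dependent regressors it does not tend to zero in general. Also, $\rho_n=0$ whenever $X_t$ contains two consecutive lags of one signal.

\subsection{Improved theorem}

The \emph{leverage} of a frequency is $\varphi(\omega)=a(\omega)^*Pa(\omega)\in[0,1]$. Its mean is $D/n$, and $\sum_j\varphi(\omega_j)=D$. Given an integer $m\ge1$ with $2m+2\le n$, we build a filter in three steps.
\begin{enumerate}
\item Mark the bins $1$ and $n$, and the $m$ bins with the largest $\varphi(\omega_j)$.
\item Mark at most $m$ further bins, by any rule. (This freedom is used in Section~\ref{sec:ext}.)
\item With $M$ the set of marked bins, let
\[
\chi=\sum_{j\in M}F_j,\qquad g=(1-\varphi)\Big(1-\frac\chi2\Big)^{\lceil18\ell\rceil},\qquad \Lambda=-\frac1\pi\int_0^\pi\ln g\,d\omega .
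\]
Let $\hat h$ be the filter with $|\hat h(e^{i\omega})|^2=e^\Lambda g(\omega)$ given by the Fej\'er--Riesz factorization.
\end{enumerate}
The degree of $\hat h$ is at most $Cn\ell$. Every bin left unmarked by Step~1 has $\varphi(\omega_j)\le D/m$, and $g\le e^{-4\ell}(1-\varphi)$ on marked bins. With $G=n\int g\,d\mu$,
\begin{equation}\label{eq:loss}
\Lg(w,\hat h)=e^\Lambda\,G(v_w)/n .
\end{equation}

\begin{thm}\label{thm:uniform}
There are absolute constants $C_1,C_2$ with the following property. Let $\varepsilon\in(0,1]$, $m=\lceil C_1D^2\ell^4/(\delta\varepsilon^3)\rceil$ and $n\ge C_2\ell m/\varepsilon$. Under Assumption~\ref{ass}, with probability at least $1-\delta$,
\[
\Lg(w,\hat h)\le(1+\varepsilon)\,\Le(w)\qquad\text{for all }w\in\R^d .
\]
On the same event, $\E_{\hat\rho}\Lg(w,\hat h)\le(1+\varepsilon)\E_{\hat\rho}\Le(w)$ for every posterior $\hat\rho$.
\end{thm}

We need five lemmas, which are proved in Appendix~\ref{app}. In all of them $n\ge4D$. The first bounds the price of the filter.

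\begin{lem}\label{lem:cost}
For every sample of rank $D$, $\Lambda\le C\ell(D^2+m)/n$.
\end{lem}

The second shows that the factor $1-\varphi$ turns an unbounded discrepancy between sample and population into a polynomial one.

\begin{lem}\label{lem:rot}
It is likely that $n\int(1-\varphi)\,d\mu\preceq C(D/\delta)^2\,V$.
\end{lem}

The next two provide a deterministic weighting of the time axis under which the data concentrate. This weighting depends on the unknown law and serves only in the analysis. Fix $\gamma>0$ so small that $\gamma I\preceq n^{-2}V$ is likely.

\begin{lem}\label{lem:W}
Let $\alpha\in(0,1)$ and $N=\lceil4D/\alpha\rceil\le n$. Let $Q\succeq0$ be a deterministic $n\times n$ matrix, and let $\kappa>0$ be at least twice the average of its $N$ largest eigenvalues. There is a deterministic matrix $0\prec W\preceq I$ such that $\Wb=I-W$ has rank less than $N$ and, with $S=\E[Z^TWZ]$ and $\Sigma=S+\gamma I$,
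\[
W^{1/2}\,\E[Z\Sigma^{-1}Z^T]\,W^{1/2}\preceq\alpha I,\qquad W^{1/2}QW^{1/2}\preceq\kappa I .
\]
\end{lem}

\begin{lem}\label{lem:conc}
For this $W$ and $\varepsilon_0=C\ell\sqrt\alpha$, it is likely that for all $v\in\R^D$,
\[
|W(Zv)-S(v)|\le\varepsilon_0\,\Sigma(v),\qquad \max_j|a_j^*WZv|^2\le C\alpha\ell\,\Sigma(v).
\]
\end{lem}

The last lemma says that a heavy bin seldom looks light. Call a positive random variable $\Theta$ \emph{spread} if $\Prob(\Theta\le x)\le13x$ for all $x>0$. Then $\E\min(n,1/\Theta)\le C\ell$.

\begin{lem}\label{lem:hide}
\emph{(a)} Let $\Xi$ be the matrix of $n$ consecutive values of a centered stationary Gaussian vector process. Suppose that its component in bin $j$, where $1<j<n$, has total variance $H/n>0$. Then $\|\Xi^Ta_j+y\|^2/H$ is spread for every fixed complex vector $y$.

\emph{(b)} Let $\tau_j=n\tr(V^{-1}\mu(I_j))$. There are spread variables $\Theta_j$ for which it is likely that
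\[
\min(\tau_j,1)\le C\ell\,\varphi(\omega_j)/\Theta_j\qquad\text{for all }1<j<n .
\]
\end{lem}

Now put $\psi=a^*\Wb a$ and $\psi_j=\sup_{I_j}\psi$. By Eq.~\eqref{eq:sieve}, $\sum_j\psi_j\le6N$. By Markov's inequality, for any family of spread variables it is likely that
\begin{equation}\label{eq:markov}
\sum_j\psi_j\min(n,1/\Theta_j)\le C\ell N/\delta .
\end{equation}
Since $S=n\int(1-\psi)\,d\mu$, we have the decomposition
\begin{equation}\label{eq:split}
G=S+G_+-G_-,\qquad G_+=n\int g\psi\,d\mu,\qquad G_-=n\int(1-g)(1-\psi)\,d\mu .
\end{equation}

\begin{prop}\label{prop}
Let $\varepsilon_1=C\ell^2ND/(\delta m)$. Suppose that $\varepsilon_0,\varepsilon_1\le\frac14$ and $\alpha<\frac1{25}$. With probability at least $1-\delta/4$, the conclusions of Lemma~\ref{lem:conc} hold and
\[
\gamma I\preceq n^{-2}V,\qquad \Sigma\preceq\frac{1+n^{-2}}{1-\varepsilon_0}\,V\preceq2V,\qquad G_+\preceq\varepsilon_1V .
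\]
\end{prop}

\begin{proof}
We intersect five likely events: those of Lemmas~\ref{lem:rot}, \ref{lem:conc} and \ref{lem:hide}(b), Eq.~\eqref{eq:markov}, and $\gamma I\preceq n^{-2}V$. The bound on $\Sigma$ follows from $V\succeq Z^TWZ\succeq(1-\varepsilon_0)\Sigma-\gamma I$.

By Lemma~\ref{lem:rot}, the marked bins contribute at most $Ce^{-4\ell}(D/\delta)^2V\preceq\frac{\varepsilon_1}2V$ to $G_+$. The unmarked bins contribute at most $(\sum_{j\notin M}\psi_j\tau_j)V$. For $j\notin M$, Lemma~\ref{lem:hide}(b) and $m\le n$ give
\[
\min(\tau_j,1)\le C\ell\,(D/m)\min(n,1/\Theta_j).
\]
Hence $\sum_{j\notin M}\psi_j\min(\tau_j,1)\le\varepsilon_1/2$ by Eq.~\eqref{eq:markov}.

It remains to check that $\tau_j<1$ for $j\notin M$. If $\psi_j\ge\frac12$, this follows from the last bound. If $\psi_j<\frac12$, then $|a_j^*Wa(\omega)|\ge0.9-\psi_j\ge0.4$ on $I_j$. Lemma~\ref{lem:W} and Eq.~\eqref{eq:spec} then give
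\[
\alpha\ge a_j^*W\,\E[Z\Sigma^{-1}Z^T]\,Wa_j\ge0.08\,n\tr(\Sigma^{-1}\mu(I_j))\ge0.04\,\tau_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Take $Q=0$ and $\alpha=c\varepsilon^2/\ell^2$, with $c$ so small that $\varepsilon_0\le\varepsilon/10$ and $\alpha<\frac1{25}$. For $C_1$ large we have $\varepsilon_1\le\varepsilon/10$. For $C_2$ large, Lemma~\ref{lem:cost} gives $\Lambda\le\varepsilon/10$, and $n^{-2}\le\varepsilon/10$. By Eq.~\eqref{eq:split} and Proposition~\ref{prop},
\[
e^\Lambda G\preceq e^\Lambda(\Sigma+G_+)\preceq(1+\varepsilon)V .
\]
Eq.~\eqref{eq:loss} concludes the proof.
\end{proof}

\subsection{Theorems comparison}

Unlike Theorem~\ref{thm:prev}, Theorem~\ref{thm:uniform} contains no unknown quantity and needs no prior. It allows feedback, lagged regressors and misspecification. Its relative gap is of order $(D^2\ell^5/\delta n)^{1/4}$ for every process at once. In exchange, it concerns the filtered predictor, which Theorem~\ref{thm:lower} shows to be necessary. It also depends polynomially on $1/\delta$, and this is necessary too.

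\begin{remark}[Confidence level]
Any choice of filter that satisfies the conclusion of Theorem~\ref{thm:uniform} for all processes, with $\delta\le\frac14$, needs $n\ge c/\delta$. Take $w=0$, with $X$ independent of $Y$. If $Y$ is unit white noise, then $\Le(0)\le2$ and $1+\sum_{i\ge1} h_i^2\le4$ with probability at least $\frac14$. On this event, since $\int\ln|h|\ge0$, Jensen's inequality gives $|h|^2>\frac14$ on at least a fifth of the circle. Now add to $Y$ an independent Gaussian sinusoid of variance $16$ and frequency $\theta$. The new density of the sample is at least $(1+8n)^{-1}$ times the old one. The bound fails whenever $\Le(0)\le2$ and $|h(e^{i\theta})|^2>\frac14$. Averaging over $\theta$ gives $\delta\ge1/(20(1+8n))$.
\end{remark}

\section{Extension to the Optimal Rate}\label{sec:ext}

\subsection{The learning problem and ARX models}

We now compare the learner with $\min_w\Lg(w)$. If $X_t$ lists the past outputs and inputs of an ARX model of the correct order, this minimum is the innovation variance. In general the best residual may have long memory or periodic components. Its empirical loss then need not concentrate, so Theorem~\ref{thm:uniform} does not settle the comparison.

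We therefore let the fit discard a few sinusoids. For $y,u\in\R^n$ let
\[
\|y\|_\circ=\max_j|a_j^*y|,\qquad \|u\|_*=\min\Big\{\sum_j|c_j|:\ u=\re\sum_jc_ja_j\Big\}.
\]
These norms are dual to each other, and $\|u\|\le\|u\|_*\le\sum_j|a_j^*u|$. The learner solves the second-order cone program
\begin{equation}\label{eq:est}
(\tilde w,\tilde u)\in\operatorname*{arg\,min}_{w\in\R^d,\ u\in\R^n}\ \|Y-Xw-u\|^2+\frac1k\|u\|_*^2 .
\end{equation}
It then builds $\hat h$. In Step~2 it marks, among the bins not yet marked, the $m$ bins with the largest $|a_j^*(Y-X\tilde w)|$.

\subsection{An oracle inequality for all stationary Gaussian processes}

\begin{thm}\label{thm:oracle}
There are an absolute constant $C$, and parameters $k,m$ depending only on $(n,d,\delta)$, with the following property. If $n\ge CD^2\ell^{28}/\delta$, then under Assumption~\ref{ass}, with probability at least $1-\delta$,
\[
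\Lg(\tilde w,\hat h)\le\Big(1+\frac{CD^2\ell^{28}}{\delta n}\Big)\min_{w\in\R^d}\Lg(w).
\]
\end{thm}

We have not tried to reduce the power of $\ell$. The proof does not show that $\tilde w$ is close to the best weight vector, which may be impossible to estimate. It shows that whatever the estimation loses is smaller than what the filter removes from the best residual.

\begin{proof}
Let $w^*$ minimize $\Lg$. Put $\sigma^2=\Lg(w^*)>0$, $v^*=v_{w^*}$, $e=Zv^*$ and $Q=\E[ee^T]$. Let $q=\lceil C_0\ell\rceil$, where $C_0\ge1$ is a large constant chosen last. Below, $C$ does not depend on $C_0$. Set
\[
k=q^8,\qquad\alpha=q^{-13},\qquad N=4Dq^{13},\qquad s=\lceil q^4N/\delta\rceil,\qquad m=Dsq^{10}.
\]
Lemma~\ref{lem:cost} gives $\Lambda\le CD^2q^{28}/(\delta n)$. By Eq.~\eqref{eq:loss}, it suffices to prove that $G(\tilde v)\le n\sigma^2$, where $\tilde v=v_{\tilde w}$.

\medskip\noindent\emph{Step 1: the spectrum of the best residual.}
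Let $H_j=n\mu_{v^*}(I_j)$. Let $J$ be the set of the $s$ bins with the largest $H_j$, and let $T=\sum_{j\in J}H_j$. By Eq.~\eqref{eq:sieve}, a sum of components with $H_j\le H$ has covariance matrix at most $6HI$. Splitting $Q$ according to $J$, we get
\begin{equation}\label{eq:top}
\tr(\Pi Q)\le7T\qquad\text{whenever }0\preceq\Pi\preceq I\text{ and }\tr\Pi\le s .
\end{equation}
So Lemma~\ref{lem:W} applies with $\kappa=14T/N\le4\alpha T/D$. Proposition~\ref{prop} applies with $\varepsilon_0\le Cq^{-5}$ and $\varepsilon_1\le Cq^{-12}$. Put
\[
\Psi=\tr(\Wb Q)=n\int\psi\,d\mu_{v^*}\le7T .
\]
Then $S(v^*)=n\sigma^2-\Psi$. Writing $Q=Q^{1/2}(W+\Wb)Q^{1/2}$ shows that $\|Q\|\le\kappa+\Psi$.

Write $e=e_1+e_2$, where $e_1$ is the sum of the components in the $q^3$ heaviest bins. Both terms have covariance at most $Q$, and that of $e_2$ has norm at most $6T/q^3$. Let $\bar H_j=\E|a_j^*e|^2=n\int F_j\,d\mu_{v^*}\ge0.4H_j$.

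\medskip\noindent\emph{Step 2: likely events.}
By the Gaussian tail bounds of Appendix~\ref{app:facts}, each of the following seven inequalities is likely:
\begin{gather}
\Wb(e)\le C\ell T,\qquad \Wb(e_2)\le\tfrac98\Psi+CT/q^2,\label{eq:e1}\\
|a_j^*e|^2\le C\ell\bar H_j\ \text{ for all }j,\qquad \sum_{j\in J}|a_j^*e|^2\ge0.35\,T-C\ell(\kappa+\Psi),\label{eq:e2}\\
\|We\|_\circ+\|We_1\|_\circ\le C\sqrt{\kappa\ell},\qquad \|e_1\|_*\le Cq^3\sqrt T,\label{eq:e3}\\
|W(e,Zv)-S(v^*,v)|\le C\ell\sqrt{\kappa D\,\Sigma(v)}\ \text{ for all }v.\label{eq:e4}
\end{gather}
For Eq.~\eqref{eq:e3} we use $WQW\preceq\kappa I$, and the decay of $F_j$, which gives $\E\sum_j|a_j^*e_1|\le C\ln n\,\sqrt{q^3T}$. For Eq.~\eqref{eq:e4}, consider the inner product of $W^{1/2}e$ with a column of $W^{1/2}Z\Sigma^{-1/2}$. Its variance is at most twice the trace of the product of the two covariance matrices, hence at most $2\kappa$.

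By Lemma~\ref{lem:hide}(a), $\Theta_j'=|a_j^*e|^2/H_j$ is spread when $1<j<n$ and $H_j>0$. So Eq.~\eqref{eq:markov} is likely for these variables as well. We work on the intersection of all these events with the event of Proposition~\ref{prop}. It has probability at least $1-\delta$.

\medskip\noindent\emph{Step 3: what the estimation loses.}
Write $u=\tilde u$, $z=Z\tilde v$, $r=z-u$, $\Delta=\tilde v-v^*$ and $x=Z\Delta=r+u-e$. Note that $x$ lies in the column space of $X$. With $b=\|u\|_*/k$, the optimality conditions of Eq.~\eqref{eq:est} give
\[
\langle r,x\rangle=0,\qquad\|r\|_\circ\le b,\qquad\langle r,u\rangle=kb^2 .
\]
All errors will be measured against
\[
B=T+\Sigma(\Delta)+\Wb(r)+kb^2 .
\]
We have $\|u\|\le\|u\|_*\le q^4\sqrt B$. By Lemma~\ref{lem:conc} and Eq.~\eqref{eq:e1},
\begin{equation}\label{eq:VD}
V(\Delta)=W(x)+\Wb(x)\le2\Sigma(\Delta)+3\big(\Wb(r)+\|u\|^2+\Wb(e)\big)\le Cq^8B .
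\end{equation}
Since $\langle r,x\rangle=0$, we have $W(z,x)=W(u,x)-\Wb(r,x)$. Substitute $-x=(e_2-r)+(e_1-u)$ in the last term. Using $\Wb=I-W$, $r=z-u$ and $W(u)\ge0$, we obtain
\[
W(z,x)\le\Wb(r,e_2-r)+\langle r,e_1-u\rangle+W(u,x+e_1)+W(z,u-e_1).
\]
By Lemma~\ref{lem:conc} and Eq.~\eqref{eq:e3}, the vectors $Wx$, $We_1$ and $Wz$ have $\|\cdot\|_\circ$-norm at most $Cq^{-6}\sqrt B$. By duality, the last two terms are at most $CB/q^2$. For the first two terms,
\[
2\Wb(r,e_2-r)\le\tfrac23\Wb(e_2)-\tfrac12\Wb(r),\qquad
2\langle r,e_1-u\rangle\le\|e_1\|_*^2/k-kb^2 .
\]
Moreover $|S(\tilde v,\Delta)-W(z,x)|\le CB/q^2$, by Lemma~\ref{lem:conc} and Eq.~\eqref{eq:e4}. With Eqs.~\eqref{eq:e1} and \eqref{eq:e3}, this gives
\[
2S(\tilde v,\Delta)\le\tfrac34\Psi-\tfrac12\Wb(r)-kb^2+CB/q^2 .
\]
It is essential that the coefficient of $\Psi$ is less than one. Indeed, $S(\tilde v)=S(v^*)+2S(\tilde v,\Delta)-S(\Delta)$, so
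\begin{equation}\label{eq:S}
S(\tilde v)\le n\sigma^2-\tfrac14\Psi-S(\Delta)-\tfrac12\Wb(r)-kb^2+CB/q^2 .
\end{equation}

\medskip\noindent\emph{Step 4: what the filter removes.}
Let $M'$ consist of $s$ of the bins marked for their large residual. If $j\in M'$ or $j\notin M$, then $\varphi(\omega_j)\le D/m$, so Eq.~\eqref{eq:VD} gives $|a_j^*x|^2\le CB/(sq^2)$. Also $|a_j^*z|\le|a_i^*z|$ for $j\notin M$ and $i\in M'$. Since $e=z-x$, averaging over $i$ and using Eqs.~\eqref{eq:e2} and \eqref{eq:top} yields
\begin{equation}\label{eq:unm}
|a_j^*e|^2\le\frac{C\ell}s\sum_{i\in M'}\bar H_i+\frac{CB}{sq^2}\le\frac{CqB}s\qquad\text{for }j\notin M .
\end{equation}
This has two consequences.

First, since also $H_j\le T\le nB/s$, every unmarked bin with $H_j>0$ satisfies $H_j\le(CqB/s)\min(n,1/\Theta_j')$. By Eq.~\eqref{eq:markov},
\[
G_+(v^*)\le e^{-4\ell}\Psi+\sum_{j\notin M}\psi_jH_j\le CB/q^2 .
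\]
By Proposition~\ref{prop} and Eq.~\eqref{eq:VD}, $G_+(\Delta)\le CB/q^4$. Therefore
\begin{equation}\label{eq:Gp}
G_+(\tilde v)\le CB/q^2 .
\end{equation}

Second, sum over $j\in J$, using Eq.~\eqref{eq:e2} for the marked bins and the first inequality of Eq.~\eqref{eq:unm} for the others. We get
\[
0.35\,T-C\ell(\kappa+\Psi)\le C\ell\sum_{j\in M}\bar H_j+CB/q^2 .
\]
Since $1-g\ge\chi/2$,
\[
\sum_{j\in M}\bar H_j\le2n\int(1-g)\,d\mu_{v^*}\le2\big(\Psi+G_-(v^*)\big).
\]
For $C_0$ large we have $C\ell\kappa\le0.1\,T$, and we conclude that
\begin{equation}\label{eq:gain}
\tfrac14\big(\Psi+G_-(v^*)\big)\ge T/q-CB/q^2 .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
As $0\preceq G_-\preceq S$, we have $G_-(\tilde v)\ge\frac14G_-(v^*)-\frac13S(\Delta)$. Also $S(\Delta)\ge\Sigma(\Delta)-n^{-2}V(\Delta)\ge\Sigma(\Delta)-CB/q^2$. Insert these bounds and Eqs.~\eqref{eq:S}, \eqref{eq:Gp} and \eqref{eq:gain} into Eq.~\eqref{eq:split}:
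\[
G(\tilde v)\le n\sigma^2-\frac Tq-\frac23\Sigma(\Delta)-\frac12\Wb(r)-kb^2+\frac{CB}{q^2}\le n\sigma^2-\frac Bq+\frac{CB}{q^2}.
\]
For $C_0$ large, the right-hand side is at most $n\sigma^2$.
\end{proof}

\subsection{Lower bound}

Consider the ARX model
\begin{equation}\label{eq:fir}
Y_t=\sum_{i=1}^dw^*_iU_{t-i}+e_t,\qquad X_t=(U_{t-1},\dots,U_{t-d}),
\end{equation}
where $U$ is a centered stationary Gaussian input and $e$ is independent unit Gaussian white noise. Here $\min_w\Lg(w)=1$. A \emph{linear predictor} is any rule $\widehat Y_t=-\sum_{i\ge1}h_iY_{t-i}+\sum_{i\in\mathbb Z}\beta_iU_{t-i}$ with absolutely summable coefficients. This includes Eq.~\eqref{eq:pred} for filters of any degree.

\begin{thm}\label{thm:lower}
Let $n>d\ge2$. The following holds for every learner, even one that is randomized and knows the law of $U$.

\emph{(a)} If it returns a linear predictor, there is a model \eqref{eq:fir} satisfying Assumption~\ref{ass} for which, with probability at least $0.8$, its generalization loss is at least
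\[
1+c\big(e^{cd^2/n}-1\big).
\]

\emph{(b)} If it returns only a weight vector $\hat w$, then for every $A>0$ there is such a model for which $\Lg(\hat w)\ge A$ with probability at least $0.8$.
\end{thm}

\begin{proof}
Let the spectral measure of $U$ be the uniform probability $\nu$ on $[-\Omega,\Omega]$, where $\Omega=c_0d/n$ and $c_0\le1/(4e)$. Finite segments of $U$ have a density, so Assumption~\ref{ass} holds. For $x\in\R^d$ let $p_x(\omega)=\sum_jx_je^{-ij\omega}$, and call $x$ \emph{normalized} if $\int|p_x|^2d\nu=1$.

We first find a normalized direction that the sample barely sees. The input extends to an entire function of time. Choose a normalized $x$ such that $f_x(t)=\sum_jx_jU(t-j)$ has vanishing derivatives of orders $0,\dots,d-2$ at $t=0$. Expanding in an orthonormal basis shows that $\E\sup_y f_y^{(l)}(0)^2\le d\,\Omega^{2l}$, where the supremum is over normalized $y$. By Taylor's formula,
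\[
\E\max_{0\le t\le n}|f_x(t)|\le\sqrt d\sum_{l\ge d-1}\frac{(c_0d)^l}{l!}\le2\sqrt d\,(2ec_0)^{d/2}.
\]
So $\|Xx\|^2\le400\,nd\,(2ec_0)^d$ with probability at least $0.9$. We work on this event.

Draw $w^*$ from $\mathcal N(0,\tau^2I)$. The posterior is Gaussian with precision $X^TX+\tau^{-2}I$. For a large enough deterministic $\tau$, the Cauchy--Schwarz inequality bounds the posterior variance from below:
\begin{equation}\label{eq:var}
\Var p_{w^*}(\omega)\ge\frac{|p_x(\omega)|^2}{401\,nd\,(2ec_0)^d}.
\end{equation}

Next we claim that $\int\ln|p_x|\,d\nu\ge-d\ln(4\pi e)$. Consider a linear factor $e^{-i\omega}-\zeta$ of $p_x$. Let its modulus on $[-\Omega,\Omega]$ be smallest at $\omega_0$, with value $r$. The modulus lies between $\max(r,|\omega-\omega_0|/\pi)$ and $r+2\Omega$. It is therefore at least $|\omega-\omega_0|/(4\pi\Omega)$ times its maximum. The $\nu$-mean of $\ln(|\omega-\omega_0|/\Omega)$ is at least $-1$. There are at most $d$ factors, and $|p_x|\ge1$ somewhere on $[-\Omega,\Omega]$. The claim follows.

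A linear predictor with transfer functions $h$ (where $h_0=1$) and $\beta$ has loss
\[
\frac1{2\pi}\int_{-\pi}^\pi|h|^2d\omega+\int|hp_{w^*}-\beta|^2d\nu .
\]
By Jensen's inequality and $\int\ln|h|\,d\omega\ge0$, the posterior mean of this loss is at least
\[
\frac1{2\pi}\int_{-\pi}^\pi|h|^2\Big(1+\frac\pi\Omega\mathbf 1_{|\omega|\le\Omega}\Var p_{w^*}\Big)d\omega
\ \ge\ \exp\Big(\frac\Omega\pi\int\ln\Big(\frac\pi\Omega\Var p_{w^*}\Big)d\nu\Big).
\]
By Eq.~\eqref{eq:var} and the claim, the last integral is at least
\[
\ln\frac{\pi}{401c_0d^2}-d\ln\big(2ec_0(4\pi e)^2\big).
\]
This exceeds $d$ when $c_0$ is a small absolute constant. The posterior mean of the loss is then at least $e^{c_0d^2/(\pi n)}$.

Given the data and the output of the learner, the loss minus one is a nonnegative quadratic polynomial in the Gaussian vector $w^*$. By the Carbery--Wright inequality, it is at least $c$ times its mean with probability at least $0.9$. So the bound in (a) holds with probability at least $0.81$ under the prior, and hence for some fixed $w^*$.

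For (b), Eq.~\eqref{eq:var} shows that the posterior mean of $\Lg(\hat w)-1$ is at least $(401\,nd\,(2ec_0)^d)^{-1}$. Take $c_0$ small enough in terms of $A$, $n$ and $d$, and conclude in the same way.
\end{proof}

At any fixed confidence level, Theorems~\ref{thm:oracle} and \ref{thm:lower} thus identify the sample complexity as $d^2/\varepsilon$, up to logarithms. The factor $d^2$ in Theorem~\ref{thm:uniform} is optimal as well. Indeed, in model \eqref{eq:fir} least squares has $\Le\le4$ with probability at least $\frac34$. The conclusion of Theorem~\ref{thm:uniform} would then give a loss of at most $8$ with probability at least $\frac14$, which forces $n\ge cd^2$.

\subsection{Related works}

PAC-Bayesian bounds for time series were obtained under weak dependence by Alquier and Wintenberger~\cite{alquier}. For linear state-space models they were obtained by Eringis et al.~\cite{eringis} and, most recently, by Petreczky et al.~\cite{petreczky}. These results cover non-Gaussian noise, but they involve dependence coefficients or norms of the data generator.

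For misspecified least squares, Ziemann et al.~\cite{ziemann} recover the rate of the central limit theorem after a burn-in that grows with the mixing time. Nagaraj et al.~\cite{nagaraj} show that the worst-case risk over Markov chains grows with the mixing time. Simchowitz et al.~\cite{simchowitz} dispense with mixing for parameter estimation in well-specified models. Tu et al.~\cite{tu} find a rate quadratic in the dimension for well-specified regression on one trajectory of a diagonalizable linear system started at rest. Another way to avoid mixing is to forecast the observed trajectory itself, with a predictor that keeps adapting \cite{ghai,han}. That does not bound the loss of a fixed model on a new record.

Several of our tools have precedents. Filtering regression residuals goes back to Cochrane and Orcutt~\cite{cochrane}, and excluding frequencies from a fit is the idea of band spectrum regression~\cite{engle}. Eq.~\eqref{eq:est} is a variant of atomic norm denoising~\cite{bhaskar}. Ostrovskii~\cite{ostrovskii} uses the function $a^*Pa$ of a shift-invariant subspace as a reproducing filter, and finds a quadratic price for causal filters. Our subspace is random and is not shift-invariant. The rotation in the proof of Lemma~\ref{lem:rot} follows Kane's argument for polynomial threshold functions~\cite{kane}. Lemma~\ref{lem:W} is a matrix version of the leverage-reducing weights of Cohen et al.~\cite{cohen}, in the spirit of operator scaling~\cite{gurvits}. Lemma~\ref{lem:hide}(a) uses the chi-squared Laplace transform on which Theorem~\ref{thm:prev} rests.

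\section{Conclusion}

Linear regression can be learned from one trajectory, uniformly over stationary Gaussian processes, provided that the learner may filter its errors. The optimal relative excess loss among linear time-invariant predictors is $d^2/n$ up to logarithms, and the empirical loss provides a certificate. We do not claim that the exponent of $\varepsilon$ in Theorem~\ref{thm:uniform} is optimal, and our logarithmic factors are too large for numerical use. The proofs rely on the rotation invariance of Gaussian laws and on the independence of their frequency components. Extensions to other laws, and to recurrent networks, are left open.

\appendix
\section{Mathematical details}\label{app}

\subsection{Standard results}\label{app:facts}

\emph{Gaussian tails} \cite{laurent,ledoux}. Let $\zeta\sim\mathcal N(0,\Gamma)$ and $x\ge1$. Each of the following holds with probability at least $1-2e^{-x}$:
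\begin{itemize}
\item $\big|\|\zeta\|^2-\tr\Gamma\big|\le\frac18\tr\Gamma+Cx\|\Gamma\|$;
\item a given norm of $\zeta$ is at most $C\sqrt x$ times its mean;
\item a given quadratic form in $\zeta$ is within $Cx$ standard deviations of its mean.
\end{itemize}
We apply these with $x=C\ell$, which allows union bounds over polynomially many events.

\emph{Gaussian matrices} \cite{tropp}. Let $A$ be a $d_1\times d_2$ matrix with centered, jointly Gaussian entries, and let $v=\max(\|\E AA^T\|,\|\E A^TA\|)$. Then $\Prob(\|A\|\ge t)\le(d_1+d_2)e^{-t^2/(2v)}$.

\emph{Carbery--Wright inequality} \cite{carbery}. A nonnegative quadratic polynomial $f$ of a Gaussian vector, with $\E f>0$, satisfies $\Prob(f\le x\,\E f)\le C\sqrt x$.

\emph{Large sieve} \cite{montgomery}. If the points $\theta_j$ are $\pi/n$-separated on the circle, then $\sum_ja(\theta_j)a(\theta_j)^*\preceq3I$. Treating odd and even bins separately gives Eq.~\eqref{eq:sieve}.

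\emph{Crofton's formula.} The length of a piecewise smooth curve on a unit sphere is $\pi$ times the expected number of its crossings with a uniformly random hyperplane through the origin.

\subsection{Proof of Lemma~\ref{lem:cost}}

The function $\chi$ has mean at most $(2m+2)/n$, and $-\ln(1-\chi/2)\le\chi$. So the second factor of $g$ contributes at most $C\ell m/n$ to $\Lambda$.

For the first factor, work on the circle with normalized measure. Where $\varphi\le\frac12$, we have $-\ln(1-\varphi)\le2\varphi$, which has mean $2D/n$. The set $\{\varphi>\frac12\}$ has measure at most $2D/n$. We claim that for $x\in(0,1]$ the set
\[
\Big\{1-\varphi<\frac{(x/D)^{2D}}{n(D+1)^2}\Big\}
\]
has measure at most $x$. Otherwise it contains points $\theta_0,\dots,\theta_D$ at mutual distances at least $\pi x/D$. The Lagrange polynomials for the nodes $e^{i\theta_j}$ are bounded by $(D/x)^D$ on the circle. Their coefficients provide vectors $c_i\in\mathbb C^n$ with $c_i^*a(\theta_j)=\mathbf 1_{i=j}$ and $\|c_i\|\le\sqrt n\,(D/x)^D$.

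The matrix $[c_i^*(I-P)a(\theta_j)]$ is the identity minus a matrix of rank at most $D$. It therefore has the eigenvalue $1$, and so has an entry of modulus at least $1/(D+1)$. Since $\|(I-P)a\|^2=1-\varphi$, this contradicts the choice of the points.

By the claim, the set $\{\varphi>\frac12\}$ contributes at most
\[
\int_0^{2D/n}\Big(\ln\big(n(D+1)^2\big)+2D\ln\frac Dx\Big)dx\le\frac{CD^2\ln n}n .\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:rot}}

Let $Z'$ be an independent copy of $Z$. Put $Z_\theta=Z\cos\theta+Z'\sin\theta$, and let $\dot Z_\theta$ be its derivative. For every $\theta$, the pair $(Z_\theta,\dot Z_\theta)$ has the law of $(Z,Z')$.

Let $p(\theta)$ be the exterior product of the columns of $Z_\theta$. Its coordinates are homogeneous polynomials of degree $D$ in $(\cos\theta,\sin\theta)$, and $p(0)\ne0$. So almost every linear functional of $p$ has at most $D$ zeros in $[0,\pi)$. By Crofton's formula, the curve $p/\|p\|$, which is defined off a finite set, has length at most $\pi D$ over $[0,\pi)$.

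Differentiating the exterior product, after orthonormalizing the columns at the given $\theta$, shows that the speed of this curve is $\|(I-P_\theta)\dot Z_\theta V_\theta^{-1/2}\|_F$. The law of the speed does not depend on $\theta$. Hence
\[
\E\,\|(I-P)Z'V^{-1/2}\|_F\le D .
\]
Given $Z$, this is the Euclidean norm of a centered Gaussian vector. By Eq.~\eqref{eq:spec}, its conditional second moment is $\xi=\tr\big(V^{-1}n\int(1-\varphi)\,d\mu\big)$. Its conditional mean is at least $\sqrt{2\xi/\pi}$, by concavity of the square root. Thus $\E\sqrt\xi\le\sqrt{\pi/2}\,D$, and Markov's inequality concludes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:W}}

Let $W$ minimize
\[
\ln\det\big(\E[Z^TWZ]+\gamma I\big)+\frac\alpha\kappa\tr(WQ)-\alpha\ln\det W
\]
over $0\prec W\preceq I$. A minimizer exists because the objective tends to infinity as $W$ becomes singular. Put $R=\E[Z\Sigma^{-1}Z^T]$ and $R'=R+\alpha Q/\kappa$.

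The first term of the objective is concave, so it lies below its tangent at $W$. Hence $W$ also minimizes the strictly convex function $W'\mapsto\tr(R'W')-\alpha\ln\det W'$ on the same set. By Hadamard's inequality, the minimizer is diagonal in an eigenbasis of $R'$. Its entry at an eigenvalue $r$ is then $\min(1,\alpha/r)$. Therefore $W^{1/2}R'W^{1/2}\preceq\alpha I$, which gives both matrix inequalities.

Let $\Pi$ be the projector on the range of $\Wb$, and let $\rho$ be its rank. On this range $WR'=\alpha I$. Since $\tr(WR)=\tr(\Sigma^{-1}S)\le D$,
\[
\alpha\rho=\tr(\Pi WR')\le D+\frac\alpha\kappa\tr(\Pi Q).
\]
If $\rho\ge N$, then $\tr(\Pi Q)\le\rho\kappa/2$. This gives $\rho\le2D/\alpha<N$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

Let $\Zt=W^{1/2}Z\Sigma^{-1/2}$, so that $\E\Zt^T\Zt\preceq I$ and $\E\Zt\Zt^T\preceq\alpha I$. Eq.~\eqref{eq:spec} involves only $n$ cosine moments of $\mu$. By Carath\'eodory's theorem, it remains true with $\mu$ replaced by a positive semidefinite measure $\mu'$ with at most $nD^2+1$ atoms.

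By Appendix~\ref{app:facts}, with probability at least $1-\delta/80$ we have $\|\Zt\|^2\le C\ell$ and
\[
\|\Zt^TW^{1/2}a(\theta)\|^2\le C\alpha\ell\;a(\theta)^*Wa(\theta)
\]
at every atom of $\mu'$ and at every bin center. This proves the second assertion.

Condition on such a $Z$, and let $A=\Zt^T\Zt'$, where $\Zt'$ is an independent copy of $\Zt$. Then $\E AA^T\preceq\alpha\Zt^T\Zt\preceq C\alpha\ell I$. By Eq.~\eqref{eq:spec},
\[
\E A^TA=\Sigma^{-1/2}\Big(n\int\|\Zt^TW^{1/2}a\|^2d\mu'\Big)\Sigma^{-1/2}\preceq C\alpha\ell I .
\]
So $\|A\|\le C\ell\sqrt\alpha$ with overall probability at least $1-\delta/40$.

Rotating the pair $(\Zt,\Zt')$ by $\pi/4$ shows that $\Zt^T\Zt-\Zt'^T\Zt'$ has the law of $A+A^T$. For a fixed unit vector $y$, the variance of $\|\Zt'y\|^2$ is at most $2\alpha$. So $\|\Zt'y\|^2$ is within $2\sqrt\alpha$ of its mean with probability at least $\frac12$. Choosing $y$ to attain the norm of $\Zt^T\Zt-\E\Zt^T\Zt$, we get
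\[
\Prob\big(\|\Zt^T\Zt-\E\Zt^T\Zt\|>t+2\sqrt\alpha\big)\le2\,\Prob(2\|A\|>t)\qquad\text{for all }t>0.
\]
This proves the first assertion. Enlarging $C$ makes the two assertions jointly likely. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}

(a) By conditioning on the other components, we may assume that only the component in bin $j$ is present. Let $\Phi$ be its Hermitian spectral measure on $\pm I_j$, whose total trace is $H/n$. Put $\zeta=\Xi^T\bar a_j$ and $K(\omega)=a_j^*a(\omega)$. Then
\[
\E\zeta\zeta^*=n\int|K(\omega)|^2d\Phi,\qquad\E\zeta\zeta^T=n\int K(\omega)K(-\omega)\,d\Phi .
\]
For $\omega\in I_j$ and $1<j<n$, we have $|K(\omega)|\ge0.9$ and $|K(-\omega)|\le0.4$. Consequently $|K(\omega)K(-\omega)|\le\frac34F_j(\omega)$. Hence $t=\E\|\zeta\|^2\ge0.4H$ and $\|\E\zeta\zeta^T\|_F\le\frac34t$.

Let $\lambda_i$ be the eigenvalues of the covariance of $\zeta$, viewed as a real vector. They sum to $t$, and
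\[
\sum_i\lambda_i^2=\tfrac12\big(\|\E\zeta\zeta^*\|_F^2+\|\E\zeta\zeta^T\|_F^2\big)\le\tfrac{25}{32}t^2 .
\]
Thus $\sum_{i<l}\lambda_i\lambda_l\ge\frac7{64}t^2$. A shift only decreases the Laplace transform of $\|\zeta\|^2$. Therefore
\[
\Prob(\|\zeta+\bar y\|^2\le x)\le e\prod_i(1+2\lambda_i/x)^{-1/2}\le\frac{5x}t\le\frac{13x}H .
\]

(b) If $\mu(I_j)=0$, take $\Theta_j=1$. Otherwise write $Z=Z_0+Z_j$, where $Z_j$ is the component in bin $j$, and condition on $Z_0$. The matrix
\[
V_0=\E[V\mid Z_0]=Z_0^TZ_0+n\mu(I_j)
\]
is almost surely invertible. Put $H=n\tr(V_0^{-1}\mu(I_j))$. By (a), $\Theta_j=\|V_0^{-1/2}Z^Ta_j\|^2/H$ is spread.

With probability at least $1-\delta/(20n)$ we have $\|Z_jV_0^{-1/2}\|_F^2\le C'\ell H$, where $C'\ge1$ is absolute. On this event $V\preceq2(1+C'\ell H)V_0$, and so
\[
\varphi(\omega_j)=\|V^{-1/2}Z^Ta_j\|^2\ge\frac{H\,\Theta_j}{2(1+C'\ell H)} .
\]
If $C'\ell H>\frac18$, this gives $1\le18C'\ell\,\varphi(\omega_j)/\Theta_j$. Otherwise
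\[
V\succeq\tfrac12Z_0^TZ_0-Z_j^TZ_j\succeq\big(\tfrac12(1-H)-\tfrac18\big)V_0\succeq\tfrac14V_0,
\]
and $\tau_j\le4H\le9\,\varphi(\omega_j)/\Theta_j$. A union bound over $j$ concludes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{alquier} P.~Alquier and O.~Wintenberger. Model selection for weakly dependent time series forecasting. \emph{Bernoulli} 18, 2012.
\bibitem{bhaskar} B.~Bhaskar, G.~Tang and B.~Recht. Atomic norm denoising with applications to line spectral estimation. \emph{IEEE Trans. Signal Process.} 61, 2013.
\bibitem{carbery} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{cochrane} D.~Cochrane and G.~Orcutt. Application of least squares regression to relationships containing auto-correlated error terms. \emph{J. Amer. Statist. Assoc.} 44, 1949.
\bibitem{cohen} M.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
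\bibitem{engle} R.~Engle. Band spectrum regression. \emph{Internat. Econom. Rev.} 15, 1974.
\bibitem{eringis} D.~Eringis, J.~Leth, Z.-H.~Tan, R.~Wisniewski and M.~Petreczky. PAC-Bayesian error bound, via R\'enyi divergence, for a class of linear time-invariant state-space models. \emph{ICML}, 2024.
\bibitem{germain} P.~Germain, F.~Bach, A.~Lacoste and S.~Lacoste-Julien. PAC-Bayesian theory meets Bayesian inference. \emph{NIPS}, 2016.
\bibitem{ghai} U.~Ghai, H.~Lee, K.~Singh, C.~Zhang and Y.~Zhang. No-regret prediction in marginally stable systems. \emph{COLT}, 2020.
\bibitem{gurvits} L.~Gurvits. Classical complexity and quantum entanglement. \emph{J. Comput. System Sci.} 69, 2004.
\bibitem{han} Y.~Han, T.~Jiang and Y.~Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.
\bibitem{kane} D.~Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity} 20, 2011.
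\bibitem{laurent} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.
\bibitem{ledoux} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{montgomery} H.~Montgomery. The analytic principle of the large sieve. \emph{Bull. Amer. Math. Soc.} 84, 1978.
\bibitem{nagaraj} D.~Nagaraj, X.~Wu, G.~Bresler, P.~Jain and P.~Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. \emph{NeurIPS}, 2020.
\bibitem{ostrovskii} D.~Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, version of June 2026.
\bibitem{petreczky} M.~Petreczky, M.~Al Ahdab and J.~Leth. PAC-Bayesian bounds for learning partially observed stochastic linear time-invariant state-space systems with inputs and sub-Gaussian noise. arXiv:2609.08740, 2026.
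\bibitem{shalaeva} V.~Shalaeva, A.~Fakhrizadeh Esfahani, P.~Germain and M.~Petreczky. Improved PAC-Bayesian bounds for linear regression. \emph{AAAI}, 2020.
\bibitem{simchowitz} M.~Simchowitz, H.~Mania, S.~Tu, M.~Jordan and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{tu} S.~Tu, R.~Frostig and M.~Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.
\bibitem{ziemann} I.~Ziemann, S.~Tu, G.~Pappas and N.~Matni. The noise level in linear regression with dependent data. arXiv:2305.11165, 2023.
\end{thebibliography}

\end{document}
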